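\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{note}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eqdis}{\overset{d}{=}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\med}{\widehat{\bm{\mu}}_n}
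\newcommand{\proofpart}[2]{\par\addvspace{\medskipamount}\noindent\emph{\textbf{Part #1: #2.}}}

\title{Exact error of the halfspace median under $\alpha$-symmetric distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BN} bounded the error of the halfspace (Tukey) median of a contaminated $\alpha$-symmetric distribution in $\R^d$. For $\alpha<2$, the Euclidean form of their bound exceeds the parametric rate $\sqrt{d/n}$ by a power of $d$, even when there is no contamination. We ask whether this excess comes from the proof or from the estimator. For $1\le\alpha<2$ we show that it comes from the estimator. If the marginal density is bounded and $n\ge Cd$, then the halfspace median of a clean sample has Euclidean error of exact order $d^{1/\alpha}/\sqrt n$, outside an event of probability exponentially small in $d$. With independent Cauchy coordinates, for example, it needs $n\gg d^2$ observations, whereas $n\gg d$ suffice for the coordinatewise median. We also find the exact order of its worst-case error under Huber contamination. The main step is to prove that all nearly extreme directions of the Gaussian halfspace process are positively correlated with one random vector.
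\end{abstract}

\noindent\textbf{MSC classes:} Primary 62G35; 62H12; 60G15

\section{Introduction: Halfspace median in high dimensions}

One reason for using the univariate median is that heavy tails do it no harm. Its accuracy depends on the density at the center, and it is of the same order for Cauchy data as for Gaussian data. One would like the same to hold for multivariate medians, uniformly in the dimension.

We study the median introduced by \citet{Tukey} and \citet{DG}. The \emph{halfspace depth} (\textbf{HD}) of $\bx\in\R^d$ with respect to the distribution $P$ of a random vector $\bX$ is
\[
\D(\bx;P)=\inf_{\bu\ne\bm0}\prob\left(\inner{\bX,\bu}\le\inner{\bx,\bu}\right).
\]
Let $\widehat P_n$ be the empirical distribution of a random sample $\bX_1,\dots,\bX_n$. The maximizers of $\D(\cdot;\widehat P_n)$ form a compact convex set, whose barycenter is the \emph{sample halfspace median}. We write $\med$ for an arbitrary maximizer. Our bounds hold for all maximizers simultaneously.

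For elliptical distributions with a proportion $\varepsilon$ of contamination, \citet{CGR} proved that $\med$ has the minimax optimal error $\varepsilon+\sqrt{d/n}$. \citet{MS} and \citet{MY} obtained finer results in the elliptical model, for $\med$ and for a Hodges--Lehmann variant of it. \citet{ZJS} gave upper bounds under halfspace symmetry. Our starting point is the work of \citet{BN} on $\alpha$-symmetric distributions, a class that contains the vectors with independent symmetric $\alpha$-stable coordinates. Their Lemma~3 and Theorem~4 state that, with high probability,
\begin{equation}\label{eq:BN}
\frac12-\D(\med;P)\lesssim\varepsilon+\sqrt{\frac dn},
\qquad
\norm{\med}_\beta\lesssim\varepsilon+\sqrt{\frac dn},
\end{equation}
where the center of $P$ is the origin and $\beta$ is the index conjugate to $\alpha$. For $1\le\alpha<2$ and $\varepsilon=0$, this gives only $\norm{\med}_2\lesssim d^{1/\alpha}/\sqrt n$.

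The last bound looks wasteful. It combines a worst-case Vapnik--Chervonenkis inequality with a worst-case comparison of norms, while the coordinatewise median has Euclidean error $O(\sqrt{d/n})$ in the same model. \emph{Is the halfspace median really that inaccurate on clean data?}

We prove that it is. Let $1\le\alpha<2$, let $d$ be large and let $n\ge Cd$.
\begin{enumerate}[label=(\roman*)]
\item For every $\alpha$-symmetric $P$ without an atom at the origin, $1/2-\D(\med;P)$ is of exact order $\sqrt{d/n}$ (Theorem~\ref{th:depth}).
\item If the marginal density is bounded, a fixed proportion of the coordinates of $\med$ are at least of order $d^{1/\alpha-1/2}/\sqrt n$, and $\norm{\med}_2$ is of exact order $d^{1/\alpha}/\sqrt n$ (Theorem~\ref{th:main}).
\item Under contamination, the worst-case Euclidean error is of exact order $d^{1/\alpha-1/2}(\varepsilon+\sqrt{d/n})$ (Theorem~\ref{th:cont}).
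\end{enumerate}
On clean data, the squared error of $\med$ therefore exceeds that of the coordinatewise median by a factor of order at least $d^{2/\alpha-1}$. In particular, the rate optimality found by \citet{CGR} at $\alpha=2$ fails at every $\alpha\in[1,2)$.

We know of no earlier lower bound of this kind. Minimax arguments for the location model cannot give one, because better estimators exist. The barriers to affine equivariant estimation in \citet{CC} concern the mean of a worst-case distribution with finite variance. \citet{CT02,CT04} study the influence function and maximum bias of the population halfspace median, including at stable laws. For fixed $d$, \citet{Nolan}, \citet{BH} and \citet{Masse} identify the limit of $\sqrt n\,\med$ as the solution of a min-max problem for a Gaussian process, but they do not determine how its size depends on $d$.

The loss has an informal explanation. Take independent stable coordinates and a direction $\bu$ with entries $\pm d^{-1/\alpha}$. The sign of $\inner{\bX_i,\bu}$ is strongly influenced by the few coordinates of $\bX_i$ that have size $d^{1/\alpha}$. A given coordinate is that large in about $n/d$ observations, and their signs have an imbalance of about $\sqrt{n/d}$. Moving the candidate point by $x_j$ in that coordinate takes about $nx_jd^{-1/\alpha}$ observations across the hyperplane. To correct the imbalance, $x_j$ must be of order $d^{1/\alpha-1/2}/\sqrt n$. The difficulty is to show that the deepest point does make this correction. The \textbf{HD} is governed by the extreme directions of a rough random process, and the effect just described is only one part of that process.

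Section~\ref{sec:prelim} collects facts on $\alpha$-symmetric distributions and on processes indexed by halfspaces. Section~\ref{sec:gauss} is the core of the paper. It shows that subtracting a suitable linear function lowers the maximum of the Gaussian halfspace process by a fixed proportion. In Section~\ref{sec:clean} we pass to finite samples and prove (i) and (ii). Contamination is treated in Section~\ref{sec:cont}.

\smallskip\noindent\textbf{Notations.} We fix $\alpha\in[1,2)$ and define $\beta\in(2,\infty]$ by $1/\alpha+1/\beta=1$. Directions are taken from $\Sph=\{\bu\in\R^d:\norm{\bu}_\alpha=1\}$. We put $f_{\bu}(\bx)=1$ if $\inner{\bx,\bu}>0$, and $f_{\bu}(\bx)=-1$ otherwise. The restriction of $\bu$ to a set $I$ of coordinates is $\bu_I$. Minimum and maximum are written $\wedge$ and $\vee$, and $\tau_K(y)=(y\wedge K)\vee(-K)$. Unless stated otherwise, positive constants depend only on $\alpha$. The constants $c$ and $C$ may change from line to line. Likewise, $\omega$ denotes a function that depends only on $\alpha$ and satisfies $\omega(r)\to0$ as $r\to0$.

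\section{Preliminaries on \texorpdfstring{$\alpha$}{alpha}-symmetric distributions and halfspace processes}\label{sec:prelim}

A random vector $\bX=(X_1,\dots,X_d)\sim P$ is \emph{$\alpha$-symmetric} if its characteristic function depends on its argument only through the $\alpha$-norm. By \citet[Theorem~7.1]{FKN}, this means that
\begin{equation}\label{eq:proj}
\inner{\bX,\bu}\eqdis\norm{\bu}_\alpha X_1\quad\text{for all }\bu\in\R^d.
\end{equation}
As in \citet{BN}, we always assume that
\begin{itemize}[leftmargin=3em]
\item[($\mathsf A_1$)] $d>1$ and $\prob(\bX=\bm0)=0$.
\end{itemize}
The distribution function $F$ of $X_1$ is then continuous \citep[Theorem~II.2.3]{Mis}. We put $\ell=2F-1$. This function is odd and non-decreasing, and $\ell(t)=\prob(\abs{X_1}\le t)$ for $t\ge0$. We fix a scale $\sigma>0$ with $\ell(\sigma)=1/2$. From \eqref{eq:proj} and H\"older's inequality one gets the known formula \citep{CT04}
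\begin{equation}\label{eq:depth}
\D(\bx;P)=\tfrac12-\tfrac12\,\ell(\norm{\bx}_\beta).
\end{equation}
To pass from depths to norms, we will also assume that
\begin{itemize}[leftmargin=3em]
\item[($\mathsf A_2$)] $\ell(\sigma t)\le Lt$ for some $L>0$ and all $t>0$.
\end{itemize}
This holds if the density of $X_1/\sigma$ is at most $L/2$.

\begin{example}\label{ex:stable}
Let $A,A',A_1,\dots,A_d$ be positive stable variables with Laplace transform $\exp(-t^{\alpha/2})$, and let $N_1,\dots,N_d$ be standard normal, all independent. The vector $\bZ$ with coordinates $Z_j=\sqrt{A_j}N_j$ has independent symmetric $\alpha$-stable coordinates. It is $\alpha$-symmetric and satisfies ($\mathsf A_2$), with $\sigma$ and $L$ depending only on $\alpha$. For $\alpha=1$ its coordinates are Cauchy. We use the following standard properties \citep{UZ}: $\sum_ju_j^2A_j\eqdis\norm{\bu}_\alpha^2A$, $\E A^{-1}<\infty$, and
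\begin{equation}\label{eq:tails}
\prob(A>y)\le Cy^{-\alpha/2}\ \ (y>0),\qquad
\prob(y/2\le A\le y)\ge cy^{-\alpha/2}\ \ (y\ge1).
\end{equation}
\end{example}

The next lemma lets us reduce every $\alpha$-symmetric distribution to this example. Its second part is folklore.

\begin{lemma}\label{lem:basic}
Let $\bX$ be $\alpha$-symmetric.
\begin{enumerate}[label=\upshape(\roman*)]
\item We have $\ell(st)\ge s\,\ell(t)/3$ for $s\in[0,1]$ and $t>0$. In particular, $\ell(t)\ge t/(6\sigma)$ for $t\in[0,\sigma]$.
\item We have $\bX/\norm{\bX}_2\eqdis\bZ/\norm{\bZ}_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\bu=(\cos\varphi,\sin\varphi,0,\dots,0)$, with $\varphi$ uniform on $[0,2\pi)$ and independent of $\bX$. Then $\ell(t)=\prob(\abs{\inner{\bX,\bu}}\le t\norm{\bu}_\alpha)$ and $1\le\norm{\bu}_\alpha\le\sqrt2$. Put $R=(X_1^2+X_2^2)^{1/2}$. Conditioning on $\bX$ and using $\prob(\abs{\cos\varphi}\le y)=(2/\pi)\arcsin(y\wedge1)$, we get
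\[
\frac2\pi\,\E\left(1\wedge\frac tR\right)\le\ell(t)\le\sqrt2\,\E\left(1\wedge\frac tR\right).
\]
Hence $\ell(st)\ge(\sqrt2/\pi)\,s\,\ell(t)$.

(ii) Take $\bX$ and $\bZ$ independent. By \eqref{eq:proj}, the vectors $\abs{Z_1}\bX$ and $\abs{X_1}\bZ$ have identically distributed projections in each direction. They are thus equal in distribution, and both scalar factors are almost surely positive.
\end{proof}

For a sample from $P$, the \emph{halfspace process} is
\[
G_n(\bu)=\frac1{\sqrt n}\sum_{i=1}^nf_{\bu}(\bX_i),\qquad\bu\in\Sph.
\]
By Lemma~\ref{lem:basic}(ii), its distribution is the same for all $\alpha$-symmetric $P$. To define its Gaussian limit, let $\mathcal L$ be the space of square integrable functions of $(A_j,N_j)_{j=1}^d$, with inner product $(\cdot,\cdot)$ and norm $\norm{\cdot}$. We identify $f_{\bu}$ with $f_{\bu}(\bZ)\in\mathcal L$. Let $W$ be the isonormal process on $\mathcal L$, that is, the centered Gaussian process with $\E\,W(h)W(h')=(h,h')$. Put
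\[
G(\bu)=W(f_{\bu}),\qquad m=\E\sup_{\bu\in\Sph}G(\bu).
\]

We use the Sudakov--Fernique inequality, Dudley's entropy bound, and the Gaussian concentration, Poincar\'e and bounded differences inequalities in their standard forms \citep{BLM}. Two consequences of entropy bounds are needed repeatedly.

First, $f_{\bu}(\bZ)\ne f_{\bv}(\bZ)$ forces $\abs{\inner{\bZ,\bu}}\le\abs{\inner{\bZ,\bu-\bv}}$. For $\bu,\bv\in\Sph$ with $\norm{\bu-\bv}_\alpha=r$, this gives
\begin{equation}\label{eq:holder}
\norm{f_{\bu}-f_{\bv}}^2\le4\,\prob(\abs{Z_1}\le\sqrt r)+4\,\prob(\abs{Z_1}\ge1/\sqrt r)\le C\sqrt r.
\end{equation}
For $r\le1$, every subset of the unit ball of a $d$-dimensional normed space contains an $r$-net with at most $(3/r)^d$ points. Dudley's bound therefore shows that $G$ has a continuous version, that $m\le C\sqrt d$, and that
\begin{equation}\label{eq:dudley}
\E\sup_{\norm{\bu-\bv}_\alpha\le r}\abs{G(\bu)-G(\bv)}\le\omega(r)\sqrt d,
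\qquad
\E\sup_{\bu\in\Sph}\abs{W(h_{\bu})}\le\omega(r)\sqrt d.
\end{equation}
The second bound holds for any family in $\mathcal L$ with $\norm{h_{\bu}}\le r$ and $\norm{h_{\bu}-h_{\bv}}\le\norm{f_{\bu}-f_{\bv}}$.

Second, let $P$ be any distribution on $\R^d$. Let $\mathcal H$ be a class of functions of the form $f_{\bu}(\cdot-\bx)$, or of differences of two such functions, with $\int h^2\,\mathrm dP\le r^2\le4$ for all $h\in\mathcal H$. Then
\begin{equation}\label{eq:VC}
\E\sup_{h\in\mathcal H}\sqrt n\abs{\int h\,\mathrm d(\widehat P_n-P)}
\le C\sqrt d\left(r\sqrt{\log(4/r)}+\sqrt{d/n}\,\log(4/r)\right).
\end{equation}
This is \citet[Corollary~5.1]{CCK}, combined with the uniform entropy bound for halfspaces \citep[Theorem~2.6.4]{VW}. By bounded differences, the supremum exceeds its mean by $t$ with probability at most $e^{-t^2/8}$.

\section{Gaussian halfspace process of \texorpdfstring{$\alpha$}{alpha}-symmetric distributions}\label{sec:gauss}

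In the Gaussian limit, a deepest point corresponds to a vector $\bx$ that minimizes $\sup_{\bu}\{G(\bu)-\inner{\bx,\bu}\}$. The goal of this section is Theorem~\ref{th:gauss}, which says that $\bx=\bm0$ is far from optimal.

We put $b=d^{1/\alpha}$ and $p=(2-\alpha)/4\in(0,1/4]$. For $\bu,\bv\in\Sph$ we use the rescaled coordinates $w_j=bu_j$ and $w_j'=bv_j$. They satisfy $\sum_j\abs{w_j}^\alpha=d$ and $\sum_j\abs{w_j}\le d$. We also define
\[
r_j=1\vee\abs{w_j}\vee\abs{w_j'},\qquad
\Delta(\bu,\bv)=\frac1d\sum_{j=1}^d(w_j-w_j')^2\,r_j^{-4p}.
\]

\subsection{Additive and smooth components}

We first extract from $G$ a component that is a sum over coordinates. Its Gaussian coefficients record the imbalance of signs among the very large values of each coordinate.

\begin{lemma}\label{lem:additive}
There are orthonormal $\psi_1,\dots,\psi_d\in\mathcal L$, a constant $c_0>0$, and an odd absolutely continuous function $a$ on $[-b,b]$ such that
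\[
(\psi_j,f_{\bu})=d^{-1/2}a(w_j)\ \text{ for all }\bu\in\Sph,
\qquad
a'(y)\ge c_0(1\vee\abs y)^{-3p}.
\]
Moreover, $m\ge c\sqrt d$.
\end{lemma}

\begin{proof}
Let $\psi_j=N_jh(A_j)$, where $h(y)=k_d\,(1\wedge(y/b^2))^{(1-p)/2}$ and $k_d>0$ is chosen so that $\E h(A)^2=1$. Since $1-p>\alpha/2$, \eqref{eq:tails} gives
\[
k_d^{-2}=\int_0^1\prob\left(A>b^2y^{1/(1-p)}\right)\mathrm dy\le Cb^{-\alpha}=C/d.
\]
Write $t=u_j$ and $\bar t=(1-\abs t^\alpha)^{1/\alpha}$. Integrating first over $N_1,\dots,N_d$, we obtain
\[
(\psi_j,f_{\bu})=\sqrt{\frac2\pi}\;\E\,\frac{h(A)\,t\sqrt A}{(t^2A+\bar t^{\,2}A')^{1/2}}.
\]
This is an odd continuous function of $t$ alone, and we denote it by $d^{-1/2}a(bt)$. For $0<t<1$, the derivative of the integrand in $t$ is
\[
\bar t^{\,2-\alpha}\,\frac{h(A)\sqrt A\,A'}{(t^2A+\bar t^{\,2}A')^{3/2}}\ge0.
\]
By Tonelli's theorem, $a$ is absolutely continuous and may be differentiated under the expectation. Put $\rho=t\vee b^{-1}\le1$, and keep only the event on which $\rho^2A$ and $\bar t^{\,2}A'$ both lie in $[1/2,1]$. By \eqref{eq:tails}, it has probability at least $c\rho^\alpha\bar t^{\,\alpha}$. On this event the derivative is at least $c\sqrt d\,(b\rho)^{p-1}\rho^{-1}\bar t^{\,-\alpha}$. Therefore
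\[
bd^{-1/2}a'(bt)\ge c\sqrt d\,(b\rho)^{p-1}\rho^{\alpha-1}=c\,bd^{-1/2}(b\rho)^{-3p}.
\]
Finally, let $g_j=W(\psi_j)$. The conditional mean of $G(\bu)$ given $g_1,\dots,g_d$ is $d^{-1/2}\sum_jg_ja(w_j)$. Taking $w_j=\operatorname{sign}g_j$ gives $m\ge\sqrt d\,a(1)\,\E\abs{g_1}\ge c\sqrt d$.
\end{proof}

We keep the notation $g_j=W(\psi_j)$. These variables are independent and standard normal.

The process $G$ is too rough to be compared directly with its additive component. We therefore smooth it, using the noise stability of halfspaces.

\begin{lemma}\label{lem:smooth}
There is a self-adjoint operator $T$ on $\mathcal L$ with $0\le T\le\mathrm{Id}$ such that
\[
\E\sup_{\bu\in\Sph}\abs{G(\bu)-W(Tf_{\bu})}\le m/4
\quad\text{and}\quad
\bigl(T(f_{\bu}-f_{\bv}),f_{\bu}-f_{\bv}\bigr)\le C\Delta(\bu,\bv)
\ \text{ for all }\bu,\bv\in\Sph.
\]
\end{lemma}

\begin{proof}
Let $M\ge1$, $\varrho\in(0,1)$ and $E=\{\max_jA_j\le Mb^2\}$. By \eqref{eq:tails}, $\prob(E)\ge1-CM^{-\alpha/2}$. With $\bm N'$ an independent copy of $\bm N=(N_j)_j$ and $\bm A=(A_j)_j$, define
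\[
Th(\bm A,\bm N)=\ind_E\,\E\left[h\left(\bm A,\varrho\bm N+\sqrt{1-\varrho^2}\,\bm N'\right)\,\middle|\,\bm A,\bm N\right].
\]
This is the product of an Ornstein--Uhlenbeck operator and an orthogonal projection that commutes with it, so $0\le T\le\mathrm{Id}$. Put $\widetilde\bu=(u_j\sqrt{A_j})_j$ and $\bm n_{\bu}=\widetilde\bu/\norm{\widetilde\bu}_2$. Sheppard's formula for the correlation of Gaussian signs gives
\begin{equation}\label{eq:sheppard}
(Tf_{\bu},f_{\bv})=\frac2\pi\,\E\left[\ind_E\arcsin\left(\varrho\inner{\bm n_{\bu},\bm n_{\bv}}\right)\right].
\end{equation}
Thus $\norm{f_{\bu}-Tf_{\bu}}^2\le(f_{\bu}-Tf_{\bu},f_{\bu})=1-(2/\pi)\prob(E)\arcsin\varrho$. By \eqref{eq:dudley} and $m\ge c\sqrt d$, the first claim holds for some $M$ and $\varrho$ that depend only on $\alpha$.

The function $\arcsin$ is Lipschitz on $[-\varrho,\varrho]$, and $\norm{\bm n_{\bu}-\bm n_{\bv}}_2\le2\norm{\widetilde\bu-\widetilde\bv}_2/(\norm{\widetilde\bu}_2\vee\norm{\widetilde\bv}_2)$. By \eqref{eq:sheppard}, the left-hand side of the second claim is therefore at most
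\begin{equation}\label{eq:weights}
C\,\E\left[\ind_E\norm{\bm n_{\bu}-\bm n_{\bv}}_2^2\right]
\le C\sum_j(u_j-v_j)^2\;\E\,\frac{\ind_EA_j}{\norm{\widetilde\bu}_2^2\vee\norm{\widetilde\bv}_2^2}.
\end{equation}
Fix $j$, assume by symmetry that $\abs{u_j}\ge\abs{v_j}$, and put $\rho=\abs{u_j}\vee b^{-1}=r_j/b$. If $\abs{u_j}^\alpha\ge1/2$, the last fraction is at most $u_j^{-2}\le4\le4\rho^{\alpha-2}$. Otherwise $\norm{\widetilde\bu}_2^2\ge u_j^2A_j+A''/4$, where $A''\eqdis A$ is independent of $A_j$. The fraction is then at most
\[
(1+4/A'')\left(A_j\wedge M\rho^{-2}\right),
\]
whose mean is at most $C\rho^{\alpha-2}$ by \eqref{eq:tails}. Since $(u_j-v_j)^2\rho^{\alpha-2}=d^{-1}(w_j-w_j')^2r_j^{-4p}$, the right-hand side of \eqref{eq:weights} is at most $C\Delta(\bu,\bv)$.
\end{proof}

The smooth component carries most of the maximum of $G$, and its increments are controlled by $\Delta$. We now deduce that the nearly maximizing directions are correlated with $(g_1,\dots,g_d)$. The tool is Gaussian integration by parts for two replicas from a Gibbs measure, which is standard in the theory of spin glasses \citep{Tal}.

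\begin{lemma}\label{lem:gain}
There are $c_1\in(0,1)$ and $K_0\ge1$ such that, for all $K\ge K_0$ and $0\le s\le c_1/K$,
\[
\E\sup_{\bu\in\Sph}\{G(\bu)-sV(\bu)\}\le m-c_1s\sqrt d,
\qquad\text{where}\quad
V(\bu)=\frac1{\sqrt d}\sum_{j=1}^d\tau_{K_0}(g_j)\,\tau_K(w_j).
\]
\end{lemma}

It is essential that $c_1$ and $K_0$ do not depend on $K$.

\begin{proof}
For now, let $1\le K_0\le K$ be arbitrary. Let $0\le s\le c'/K$, where $c'\le1\wedge(c_0/2)$ is a constant with $c'\sqrt d\le m/16$. Since $\abs V\le K_0\sqrt d$, we have $s\abs V\le m/16$.

Take a finite set $U\subset\Sph$ with $\E\max_UG\ge15m/16$, and $\lambda>0$ with $\lambda^{-1}\log\abs U\le m/16$. Put $H=G-sV$. Given $W$, draw $\bu$ and $\bv$ independently from $U$, with probabilities proportional to $e^{\lambda H}$. In Parts~1--3, expectations also average over these draws.

\proofpart{1}{Integration by parts}
For each point of $U$, the value of $H$ is a Lipschitz function of finitely many values of $W$. Its gradient, as an element of $\mathcal L$, is
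\[
\nabla H(\bu)=f_{\bu}-se_{\bu},\qquad
e_{\bu}=\frac1{\sqrt d}\sum_j\ind\{\abs{g_j}<K_0\}\,\tau_K(w_j)\,\psi_j.
\]
Apply the identity $\E[W(h)\Psi]=\E(h,\nabla\Psi)$ with $\Psi$ equal to each of the Gibbs probabilities. For any deterministic family $(h_{\bu})$ in $\mathcal L$, this yields
\begin{equation}\label{eq:ibp}
\E\,W(h_{\bu})=\frac\lambda2\,\E\bigl(h_{\bu}-h_{\bv},\nabla H(\bu)-\nabla H(\bv)\bigr).
\end{equation}
By Lemma~\ref{lem:additive} and $s\le c_0/(2K)$,
\begin{equation}\label{eq:aj}
(\psi_j,\nabla H(\bu))=\frac{a_j(w_j)}{\sqrt d},\qquad
a_j=a-s\,\ind\{\abs{g_j}<K_0\}\,\tau_K,\qquad
a_j'(y)\ge\frac{c_0}2(1\vee\abs y)^{-3p}.
\end{equation}

\proofpart{2}{Comparison of the two components}
We first check that
\begin{equation}\label{eq:clip}
(\tau_K(w_j)-\tau_K(w_j'))^2\le8K(w_j-w_j')^2/r_j.
\end{equation}
This is clear if $r_j\le2K$. If $r_j>2K$ and the left-hand side is not zero, then $\abs{w_j-w_j'}\ge r_j/2$, so the right-hand side is at least $4K^2$. This proves \eqref{eq:clip}.

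Since $4p\le1$, it follows that $s^2\norm{e_{\bu}-e_{\bv}}^2\le8\Delta(\bu,\bv)$. Since $T^2\le T$, Lemma~\ref{lem:smooth} gives $\norm{T(f_{\bu}-f_{\bv})}^2\le C\Delta(\bu,\bv)$. By \eqref{eq:ibp}, Lemma~\ref{lem:smooth} and the Cauchy--Schwarz inequality,
\[
\E\,W(Tf_{\bu})\le C\lambda\,\E\,\Delta(\bu,\bv).
\]
On the other hand, the Gibbs average of $H$ is at least $\max_UH-\lambda^{-1}\log\abs U$. Hence $\E\,G(\bu)\ge3m/4$, and $\E\,W(Tf_{\bu})\ge m/2$ by Lemma~\ref{lem:smooth}. We conclude that
\begin{equation}\label{eq:spread}
\lambda\,\E\,\Delta(\bu,\bv)\ge c\sqrt d.
\end{equation}

Now let $\kappa(y)=\int_0^y(1\vee\abs z)^{-p}\,\mathrm dz$. On at least a quarter of the interval between $w_j$ and $w_j'$ we have $r_j/2\le1\vee\abs z\le r_j$. Together with \eqref{eq:aj}, this gives
\[
(\kappa(w_j)-\kappa(w_j'))\,(a_j(w_j)-a_j(w_j'))\ge c\,(w_j-w_j')^2r_j^{-4p}.
\]
Apply \eqref{eq:ibp} with $h_{\bu}=\sum_j\kappa(w_j)\psi_j$, and then use \eqref{eq:spread}. We obtain
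\begin{equation}\label{eq:corr}
\E\sum_jg_j\,\kappa(w_j)\ge3c_*d,
\end{equation}
with a constant $c_*>0$ that does not depend on $K_0$, $K$, $s$, $U$ or $\lambda$.

\proofpart{3}{Truncation and monotonicity}
For $\abs y\ge1$ we have $\abs{\kappa(y)}\le2\abs y^{1-p}\le2\abs y^{3\alpha/4}$. At most $dK_0^{-\alpha}$ coordinates satisfy $\abs{w_j}>K_0$. H\"older's inequality with exponents $8$, $4/3$ and $8$ thus gives
\[
\E\sum_j\abs{g_j}\abs{\kappa(w_j)-\kappa(\tau_{K_0}(w_j))}
\le2\,\E\Bigl(\sum_jg_j^8\Bigr)^{1/8}d^{3/4}\left(dK_0^{-\alpha}\right)^{1/8}
\le CK_0^{-\alpha/8}d.
\]
Further,
\[
\E\sum_j\abs{g_j-\tau_{K_0}(g_j)}\abs{\kappa(\tau_{K_0}(w_j))}\le dK_0\,\E(\abs{g_1}-K_0)_+.
\]
We now fix $K_0$ so large that both bounds are at most $c_*d$. Then \eqref{eq:corr} gives
\begin{equation}\label{eq:corr2}
\E\sum_j\tau_{K_0}(g_j)\,\kappa(\tau_{K_0}(w_j))\ge c_*d.
\end{equation}

The function $\chi=\tau_K-\kappa\circ\tau_{K_0}$ is non-decreasing, because $\kappa'\le1$. Fix $j$ and condition on the restriction of $W$ to the orthogonal complement of $\psi_j$, which is independent of $g_j$. By \eqref{eq:aj}, the derivative in $g_j$ of the Gibbs average of $\chi(w_j)$ equals $\lambda d^{-1/2}$ times the Gibbs covariance of $\chi(w_j)$ and $a_j(w_j)$. This covariance is non-negative, since both functions are non-decreasing. So the Gibbs average of $\chi(w_j)$ is a non-decreasing function of $g_j$. As $\tau_{K_0}(g_j)$ is centered and non-decreasing in $g_j$, it follows that $\E[\tau_{K_0}(g_j)\chi(w_j)]\ge0$. Adding these inequalities to \eqref{eq:corr2}, we get
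\begin{equation}\label{eq:V}
\E\,V(\bu)\ge c_*\sqrt d.
\end{equation}

\proofpart{4}{Integration in $s$}
Let $\phi(s)=\lambda^{-1}\E\log\sum_Ue^{\lambda(G-sV)}$. By \eqref{eq:V}, $\phi'\le-c_*\sqrt d$ on $[0,c'/K]$. Hence
\[
\E\max_U(G-sV)\le\phi(s)\le m+\lambda^{-1}\log\abs U-c_*s\sqrt d.
\]
Let $\lambda\to\infty$, and then let $U$ increase to a dense subset of $\Sph$. The lemma follows with $c_1=(c_*\wedge c')/2$.
\end{proof}

\subsection{Delocalization of the extreme directions}

The function $V$ is linear in $\bu$ except for the truncation of large coordinates. To remove the truncation, we show that a direction with a visible share of its mass on few coordinates is not nearly maximizing. For $\theta,\gamma\in(0,1)$, put
\[
\Sph(\theta,\gamma)=\left\{\bu\in\Sph:\norm{\bu_I}_\alpha^\alpha\ge\theta\text{ for some }I\text{ with }\abs I\le\gamma d\right\}.
\]

\begin{lemma}\label{lem:deloc}
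There is $c_2>0$ with the following property. For each $\theta\in(0,1)$ there is $\gamma=\gamma(\alpha,\theta)\in(0,1)$ such that, for all $d\ge1/\gamma$,
\[
\E\sup_{\bu\in\Sph(\theta,\gamma)}G(\bu)\le m-c_2\theta\sqrt d.
\]
\end{lemma}

\begin{proof}
We show that fixing some of the coordinates contracts the canonical metric of $G$.

\proofpart{1}{A formula for the metric}
For real $x,y\ne0$,
\[
\int_0^\infty\log\frac{\abs{x+ty}}{\abs{x-ty}}\,\frac{\mathrm dt}t=\frac{\pi^2}2\operatorname{sign}(xy),
\]
and the integrand has constant sign. We may therefore insert $x=\inner{\bZ,\bu}$ and $y=\inner{\bZ,\bv}$ and use Fubini's theorem. By \eqref{eq:proj}, $\E\log\abs{\inner{\bZ,\bz}}=\log\norm{\bz}_\alpha+\E\log\abs{Z_1}$ for $\bz\ne\bm0$. For $\bu,\bv\in\Sph$ we obtain
\begin{equation}\label{eq:metric}
\norm{f_{\bu}-f_{\bv}}^2=\frac4{\alpha\pi^2}\int_0^\infty\bigl(\log R_-(t)-\log R_+(t)\bigr)\frac{\mathrm dt}t,
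\qquad
R_\pm(t)=\frac{\norm{\bu\pm t\bv}_\alpha^\alpha}{\abs{1\pm t}^\alpha}.
\end{equation}
The triangle inequality gives $R_+\le1\le R_-$. We claim that
\begin{equation}\label{eq:22}
\int_0^\infty\log R_-\,\frac{\mathrm dt}t\le22\int_0^\infty\left(1-\frac1{R_-}\right)\frac{\mathrm dt}t.
\end{equation}
It suffices to prove this for the integrals over $(0,1)$, since the substitution $t\mapsto1/t$ exchanges $\bu$ and $\bv$. Put $r=\norm{\bu-\bv}_\alpha\le2$ and $y=(1-t)/t$. Then $R_-\le(1+r/y)^2$. Where $R_-\le4$, we have $\log R_-\le4(1-1/R_-)$. Where $R_->4$, we have $y<r$, so this region contributes at most $2\int_0^r\log(1+r/y)\,\mathrm dy\le3r$ to the left-hand side. Finally, $\norm{\bu-t\bv}_\alpha\ge r-(1-t)$ shows that $R_-\ge3$ for $1-t\le r/4$. Hence $\int_0^1(1-1/R_-)\,\mathrm dt/t\ge r/6$, and \eqref{eq:22} follows.

\proofpart{2}{Contraction}
Let $\bz$ be supported on a set $I$, with $\norm{\bz}_\alpha^\alpha=\nu\le1$. For $\bu\in\Sph$ supported outside $I$, put $\bu^{\bz}=\bz+(1-\nu)^{1/\alpha}\bu\in\Sph$. Replacing $(\bu,\bv)$ by $(\bu^{\bz},\bv^{\bz})$ changes $R_\pm$ into $\nu+(1-\nu)R_\pm$. We have
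\begin{align*}
-\log(\nu+(1-\nu)R_+)&\le-(1-\nu)\log R_+,\\
\log(\nu+(1-\nu)R_-)&\le\log R_--\nu(1-1/R_-).
\end{align*}
By \eqref{eq:metric} and \eqref{eq:22}, $\norm{f_{\bu^{\bz}}-f_{\bv^{\bz}}}^2\le(1-\nu/22)\norm{f_{\bu}-f_{\bv}}^2$. For $\nu\ge\theta$, the Sudakov--Fernique inequality now gives
\begin{equation}\label{eq:fibre}
\E\sup_{\bu}G(\bu^{\bz})\le(1-\theta/44)\,m.
\end{equation}

\proofpart{3}{Union over the fixed coordinates}
We may enlarge $I$ so that $\abs I=k=\lfloor\gamma d\rfloor\ge1$. The pairs $(\bz,(1-\nu)^{1/\alpha})$ with $\nu\ge\theta$ lie in the unit sphere of the $\alpha$-norm in $\R^{k+1}$. Choose an $r$-net among them, with $r<1$. Then each element of $\Sph(\theta,\gamma)$ is within distance $r$ of some $\bu^{\bz}$ with $\bz$ taken from the net. The number of choices of $(I,\bz)$ is at most
\[
\binom dk(3/r)^{k+1}\le\exp\left(2\gamma d\log\frac{3e}{\gamma r}\right).
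\]
Each supremum in \eqref{eq:fibre} is sub-Gaussian around its mean, with variance factor $1$. Using \eqref{eq:dudley}, we get
\[
\E\sup_{\Sph(\theta,\gamma)}G\le(1-\theta/44)\,m+\omega(r)\sqrt d+2\sqrt{\gamma d\log\frac{3e}{\gamma r}}.
\]
Since $m\ge c\sqrt d$, it remains to take first $r$ and then $\gamma$ small enough.
\end{proof}

\subsection{Best linear approximation}

For a bounded function $Y$ on $\Sph$, define
\[
\Lambda(Y)=\min_{\norm{\bx}_\beta\le\sqrt d}\ \sup_{\bu\in\Sph}\{Y(\bu)-\inner{\bx,\bu}\}.
\]

\begin{theorem}\label{th:gauss}
There is $c_3\in(0,1)$ such that $\E\,\Lambda(G)\le m-c_3\sqrt d$ for all $d\ge C$.
\end{theorem}

\begin{proof}
Put $\theta=(c_1/(2K_0))^\alpha$ and take $\gamma$ from Lemma~\ref{lem:deloc}. Let
\[
K=K_0\vee\gamma^{-1/\alpha},\qquad
s=\frac{c_1}K\wedge\frac{c_2\theta}{2K_0},\qquad
x_j=\frac{sb}{\sqrt d}\,\tau_{K_0}(g_j).
\]
Then $\norm{\bx}_\beta\le sK_0\sqrt d\le\sqrt d$. For $\bu\in\Sph$, the set $I=\{j:\abs{w_j}>K\}$ has at most $\gamma d$ elements. If $\bu\notin\Sph(\theta,\gamma)$, it follows that
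\[
\abs{\inner{\bx,\bu}-sV(\bu)}\le\norm{\bx}_\beta\norm{\bu_I}_\alpha\le sK_0\theta^{1/\alpha}\sqrt d=c_1s\sqrt d/2.
\]
For the remaining $\bu$ we use $\abs{\inner{\bx,\bu}}\le\norm{\bx}_\beta\le c_2\theta\sqrt d/2$. Thus
\[
\Lambda(G)\le\Bigl(\sup_{\Sph}(G-sV)+c_1s\sqrt d/2\Bigr)\vee\Bigl(\sup_{\Sph(\theta,\gamma)}G+c_2\theta\sqrt d/2\Bigr).
\]
By Lemmas~\ref{lem:gain} and~\ref{lem:deloc}, both terms have mean at most $m-c\sqrt d$. By the Poincar\'e inequality, both have variance at most $(1+sK)^2\le4$. Hence $\E\,\Lambda(G)\le m-c\sqrt d+4$.
\end{proof}

\section{Estimation error of the halfspace median without contamination}\label{sec:clean}

In this section, $\bX_1,\dots,\bX_n$ is a random sample from an $\alpha$-symmetric distribution $P$. We write $\delta_n=\sqrt{d/n}$.

\subsection{Gaussian approximation}

For a non-empty set $S\subseteq\Sph$ and a non-empty compact set $\mathcal X\subseteq\{\bx:\norm{\bx}_\beta\le\sqrt d\}$, put
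\[
\Lambda_{S,\mathcal X}(Y)=\min_{\bx\in\mathcal X}\sup_{\bu\in S}\{Y(\bu)-\inner{\bx,\bu}\}.
\]
Both $\Lambda(Y)$ and $\sup_SY$ are of this form. We need them only up to a small multiple of $\sqrt d$, and for this reason a sample size proportional to $d$ is enough. The proof below uses the smoothing and replacement method of \citet{Ch05,Ch06}; see \citet{PT} for min-max functionals.

\begin{lemma}\label{lem:transfer}
For each $\eta>0$ there is $C_\eta$, depending only on $\alpha$ and $\eta$, such that for $n\ge C_\eta d$ and all $S$ and $\mathcal X$,
\[
\prob\left(\abs{\Lambda_{S,\mathcal X}(G_n)-\E\,\Lambda_{S,\mathcal X}(G)}>\eta\sqrt d\right)\le2e^{-\eta^2d/8}.
\]
\end{lemma}

\begin{proof}
Changing one observation changes $\Lambda_{S,\mathcal X}(G_n)$ by at most $2/\sqrt n$. By bounded differences, it suffices to show that the two expectations differ by at most $\eta\sqrt d/2$.

Replace $S$ by an $r$-net $S_0$ in the $\alpha$-norm, and $\mathcal X$ by an $r\sqrt d$-net $\mathcal X_0$ in the $\beta$-norm, each with at most $(3/r)^d$ points. By \eqref{eq:holder}, \eqref{eq:dudley} and \eqref{eq:VC}, this changes each expectation by at most $(\omega(r)+C\delta_n\log(3/r))\sqrt d$. Next, replace $\Lambda_{S_0,\mathcal X_0}$ by
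\[
\Psi(Y)=-\frac1\lambda\log\sum_{\bx\in\mathcal X_0}\Bigl(\sum_{\bu\in S_0}e^{\lambda(Y(\bu)-\inner{\bx,\bu})}\Bigr)^{-1},
\]
at a cost of at most $\lambda^{-1}d\log(3/r)$. For $k=2,3$, the array of $k$th partial derivatives of $\Psi$ is $\lambda^{k-1}$ times a signed sum of a bounded number of probability arrays. So the sum of their absolute values is at most $C\lambda^{k-1}$.

By symmetry, $G_n$ is distributed on $S_0$ as $n^{-1/2}\sum_i\xi_if_{\bu}(\bX_i)$, where the $\xi_i$ are independent random signs. Replace the $\xi_i$ one at a time by standard normal variables. By Taylor's formula, this changes $\E\Psi$ by at most $C\lambda^2/\sqrt n$ in total.

Given the sample, the resulting process is Gaussian with covariance $\int f_{\bu}f_{\bv}\,\mathrm d\widehat P_n$. The mean of this covariance is $(f_{\bu},f_{\bv})$, by Lemma~\ref{lem:basic}(ii). By Gaussian interpolation and Hoeffding's inequality, replacing the process by $G$ changes $\E\Psi$ by at most
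\[
C\lambda\,\E\max_{\bu,\bv\in S_0}\abs{\int f_{\bu}f_{\bv}\,\mathrm d(\widehat P_n-P)}\le C\lambda\delta_n\sqrt{\log(3/r)}.
\]
With $\lambda=J\sqrt d$, the total error is at most
\[
C\sqrt d\left(\omega(r)+J^{-1}\log(3/r)+\delta_n\left(J^2+\log(3/r)\right)\right).
\]
We take $r$ small, then $J$ large, and then $\delta_n$ small.
\end{proof}

\subsection{Two-sided inequality for the depth of the halfspace median}

We can now show that the first bound in \eqref{eq:BN}, with $\varepsilon=0$, is attained at every $\alpha$-symmetric distribution. Condition ($\mathsf A_2$) is not needed here.

\begin{theorem}\label{th:depth}
Let $1\le\alpha<2$. There are $c,C>0$, depending only on $\alpha$, such that the following holds for $d\ge C$, $n\ge Cd$ and every $\alpha$-symmetric $P$ satisfying {\upshape($\mathsf A_1$)}. With probability at least $1-Ce^{-cd}$, every maximizer $\med$ of the sample \textbf{HD} satisfies
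\[
c\sqrt{\frac dn}\le\frac12-\D(\med;P)\le C\sqrt{\frac dn}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:proj}, the process
\[
G_n(\bx,\bu)=\frac1{\sqrt n}\sum_{i=1}^nf_{\bu}(\bX_i-\bx)+\sqrt n\,\ell(\inner{\bx,\bu}),\qquad\bx\in\R^d,\ \bu\in\Sph,
\]
is centered, and $G_n(\bm0,\bu)=G_n(\bu)$. The maximizers of the sample \textbf{HD} are the minimizers of
\[
\Phi_n(\bx)=\sqrt n\left(1-2\D(\bx;\widehat P_n)\right)=\sup_{\bu\in\Sph}\left\{G_n(\bx,\bu)-\sqrt n\,\ell(\inner{\bx,\bu})\right\}.
\]

\proofpart{1}{Auxiliary events}
Put $c_4=c_3^2/24$ and fix $0<\eta\le c_4/8$. Let $C_0\ge1$ be a large absolute constant, and let $B=\{\bx:\ell(\norm{\bx}_\beta)\le2C_0\delta_n\}$. If $n/d$ is large enough in terms of $\eta$ and $\alpha$, the following events hold together with probability at least $1-Ce^{-c\eta^2d}$.
\begin{itemize}[leftmargin=3em]
\item[($\mathsf E_1$)] $\abs{G_n(\bx,\bu)}\le C_0\sqrt d$ for all $\bx\in\R^d$ and $\bu\in\Sph$.
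\item[($\mathsf E_2$)] $\abs{G_n(\bx,\bu)-G_n(\bu)}\le\eta\sqrt d$ for all $\bx\in B$ and $\bu\in\Sph$.
\item[($\mathsf E_3$)] $\abs{\sup_{\Sph}G_n-m}\le\eta\sqrt d$ and $\Lambda(G_n)\le m-(c_3-\eta)\sqrt d$.
\end{itemize}
The first two follow from \eqref{eq:VC} and the deviation bound after it. For ($\mathsf E_2$) we use that $f_{\bu}(\bX-\bx)-f_{\bu}(\bX)$ has second moment $2\abs{\ell(\inner{\bx,\bu})}\le4C_0\delta_n$. The third follows from Lemma~\ref{lem:transfer} and Theorem~\ref{th:gauss}. We work on the intersection of these events.

\proofpart{2}{The upper bound}
By ($\mathsf E_1$), $\Phi_n(\bm0)\le C_0\sqrt d$ and $\Phi_n(\bx)\ge\sqrt n\,\ell(\norm{\bx}_\beta)-C_0\sqrt d$. Hence $\med\in B$. By \eqref{eq:depth}, this is the upper bound. This step is the argument of \citet{CGR} and \citet{BN}.

\proofpart{3}{A point much deeper than the center}
By ($\mathsf E_3$), there is $\by$ with $\norm{\by}_\beta\le1$ and
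\[
G_n(\bu)\le m-(c_3-\eta)\sqrt d+\sqrt d\inner{\by,\bu}\quad\text{for all }\bu\in\Sph.
\]
Choose $t>0$ with $\ell(t)=c_3\delta_n/4$. Then $t\by\in B$. If $\inner{\by,\bu}\le c_3/2$, we have
\[
G_n(\bu)-\sqrt n\,\ell(t\inner{\by,\bu})\le m-(c_3/2-\eta)\sqrt d+\sqrt n\,\ell(t)=m-(c_3/4-\eta)\sqrt d.
\]
If $\inner{\by,\bu}>c_3/2$, then ($\mathsf E_3$) and Lemma~\ref{lem:basic}(i) give
\[
G_n(\bu)-\sqrt n\,\ell(t\inner{\by,\bu})\le m+\eta\sqrt d-\frac{c_3}6\sqrt n\,\ell(t)=m-(c_4-\eta)\sqrt d.
\]
With ($\mathsf E_2$), we obtain
\begin{equation}\label{eq:deeper}
\Phi_n(\med)\le\Phi_n(t\by)\le m-(c_4-2\eta)\sqrt d.
\end{equation}

\proofpart{4}{The lower bound}
The process $G_n$ takes finitely many values, so it has a maximizer $\bu^*\in\Sph$. By ($\mathsf E_2$) and ($\mathsf E_3$),
\[
\Phi_n(\med)\ge m-2\eta\sqrt d-\sqrt n\,\ell(\inner{\med,\bu^*}).
\]
Comparing this with \eqref{eq:deeper}, we get
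\begin{equation}\label{eq:lower}
\ell(\norm{\med}_\beta)\ge\ell(\inner{\med,\bu^*})\ge(c_4-4\eta)\delta_n\ge c_4\delta_n/2.
\end{equation}
The theorem follows from \eqref{eq:depth}, with $\eta=c_4/8$.
\end{proof}

\subsection{Two-sided inequality for the error of the halfspace median}

Theorem~\ref{th:depth} still allows the error to sit in a few coordinates, in which case its Euclidean norm could be of order $\sqrt{d/n}$. Our main theorem excludes this.

\begin{theorem}\label{th:main}
Let $1\le\alpha<2$ and $L>0$. There are $c,C>0$, depending only on $\alpha$ and $L$, such that the following holds for $d\ge C$, $n\ge Cd$ and every $\alpha$-symmetric $P$ satisfying {\upshape($\mathsf A_1$)} and {\upshape($\mathsf A_2$)}. With probability at least $1-Ce^{-cd}$, every maximizer $\med$ of the sample \textbf{HD} has the following properties.
\begin{enumerate}[label=\upshape(\roman*)]
\item At least $cd$ coordinates of $\med$ have absolute value at least $c\,\sigma d^{1/\alpha-1/2}/\sqrt n$.
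\item For all $q\in[1,\beta]$,
\[
c\,\sigma\,d^{1/q-1/\beta}\sqrt{\frac dn}\le\norm{\med}_q\le C\sigma\,d^{1/q-1/\beta}\sqrt{\frac dn}.
\]
In particular, $c\,\sigma d^{1/\alpha}/\sqrt n\le\norm{\med}_2\le C\sigma d^{1/\alpha}/\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\theta\in(0,1)$ with $12C_0\theta^{1/\alpha}\le c_4/(4L)$, and take $\gamma$ from Lemma~\ref{lem:deloc}. We repeat the proof of Theorem~\ref{th:depth} with $\eta=(c_4/8)\wedge(c_2\theta/3)$, adding the event
\[
\sup_{\Sph(\theta,\gamma)}G_n\le m-(c_2\theta-\eta)\sqrt d.
\]
By Lemmas~\ref{lem:deloc} and~\ref{lem:transfer}, it fails with probability at most $2e^{-\eta^2d/8}$. Together with ($\mathsf E_3$), it implies that $\bu^*\notin\Sph(\theta,\gamma)$.

For $n/d$ large, $\med\in B$ implies $\norm{\med}_\beta<\sigma$. Lemma~\ref{lem:basic}(i) then gives the first of the following bounds, and \eqref{eq:lower} with ($\mathsf A_2$) gives the second:
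\begin{equation}\label{eq:two}
\norm{\med}_\beta\le12C_0\sigma\delta_n,\qquad
\inner{\med,\bu^*}\ge\frac{c_4\sigma\delta_n}{2L}.
\end{equation}
Let $I$ index the $\lfloor\gamma d\rfloor$ coordinates of $\med$ that are largest in absolute value, and let $y$ be the largest absolute value among the others. We have $\norm{\bu_I^*}_\alpha\le\theta^{1/\alpha}$ and $\norm{\bu^*}_1\le d^{1/\beta}$. Therefore
\[
\frac{c_4\sigma\delta_n}{2L}\le\inner{\med,\bu^*}\le\theta^{1/\alpha}\norm{\med}_\beta+y\,d^{1/\beta}\le\frac{c_4\sigma\delta_n}{4L}+y\,d^{1/\beta}.
\]
So $y\ge c\,\sigma\delta_nd^{-1/\beta}=c\,\sigma d^{1/\alpha-1/2}/\sqrt n$, and more than $\gamma d$ coordinates have absolute value at least $y$. This proves (i) and the lower bound in (ii). The upper bound follows from \eqref{eq:two} and H\"older's inequality.
\end{proof}

\begin{note}
Let $\widetilde{\bm\mu}_n$ be the coordinatewise median. By Lemma~\ref{lem:basic}(i) and Hoeffding's inequality, each of its coordinates exceeds $t\le\sigma$ in absolute value with probability at most $2\exp(-nt^2/(72\sigma^2))$. Truncating at $\sigma$ and using Markov's inequality, we get for every $z>0$
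\[
\prob\left(\norm{\widetilde{\bm\mu}_n}_2>12z\,\sigma\sqrt{d/n}\right)\le z^{-2}+2d\,e^{-n/72}.
\]
So the halfspace median is not rate optimal in the location family of $P$. For independent Cauchy coordinates, with $d\to\infty$ and $n\ge Cd$, its Euclidean error tends to zero in probability if and only if $n/d^2\to\infty$. For $\widetilde{\bm\mu}_n$, it suffices that $n/d\to\infty$. The coordinatewise median does, of course, use knowledge of the axes, which $\med$ does not.
\end{note}

\begin{note}
By affine equivariance, Theorem~\ref{th:main} applies to samples distributed as $\mathbf A\bX+\bm\mu$, with $\mathbf A$ non-singular and with $\mathbf A^{-1}(\med-\bm\mu)$ in place of $\med$.
\end{note}

\begin{note}
The bounds \eqref{eq:BN} also hold for $0<\alpha<1$, and we do not determine whether they are attained there. Our argument uses $\alpha\ge1$ in two essential ways. Lemma~\ref{lem:deloc} relies on the triangle inequality. Theorem~\ref{th:gauss} relies on the identity $d^{1/\alpha}d^{1/\beta}=d$, which says that H\"older's inequality is tight on the diagonals of the cube.
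\end{note}

\section{Estimation error of the halfspace median under contamination}\label{sec:cont}

We finally combine Theorem~\ref{th:main} with point mass contamination, which is the least favorable contamination in the maximum bias theory of \citet{CT02,CT04}. Part (i) below is the upper bound of \citet{BN}; we include its short proof to fix the constants. Part (ii) shows that neither of its two terms can be improved.

\begin{theorem}\label{th:cont}
Assume the conditions of Theorem~\ref{th:main}, with possibly different constants $c$ and $C$, and let $\varepsilon\in[0,1/6]$. Let $\med$ be computed from a random sample from $P_\varepsilon=(1-\varepsilon)P+\varepsilon Q$. For $q\in[1,\beta]$, put
\[
\mathcal R_q=\sigma\,d^{1/q-1/\beta}\left(\varepsilon+\sqrt{d/n}\right).
\]
\begin{enumerate}[label=\upshape(\roman*)]
\item For every $Q$, we have $\norm{\med}_q\le C\mathcal R_q$ with probability at least $1-Ce^{-cd}$.
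\item For some $Q$, we have $\norm{\med}_q\ge c\,\mathcal R_q$ with probability at least $1-Ce^{-cd}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:VC} and the deviation bound after it, with probability at least $1-e^{-d}$ we have
\begin{equation}\label{eq:unif}
\sup_{\bx\in\R^d}\abs{\D(\bx;\widehat P_n)-\D(\bx;P_\varepsilon)}\le C_0\delta_n.
\end{equation}

(i) Since $0\le\D(\bx;P_\varepsilon)-(1-\varepsilon)\D(\bx;P)\le\varepsilon$, formulas \eqref{eq:depth} and \eqref{eq:unif} give
\[
\ell(\norm{\med}_\beta)\le\frac{2(\varepsilon+2C_0\delta_n)}{1-\varepsilon}.
\]
This is less than $1/2$ when $n/d$ is large. Lemma~\ref{lem:basic}(i) and H\"older's inequality give the claim.

(ii) If $\varepsilon\le4C_0\delta_n$, take $Q=P$ and apply Theorem~\ref{th:main}. Otherwise, choose $t$ with $\ell(t)=\varepsilon$, and let $Q$ be the point mass at $\bx_0=td^{-1/\beta}(1,\dots,1)$. By \eqref{eq:depth},
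\[
\D(\bx_0;P_\varepsilon)\ge(1-\varepsilon)/2+\varepsilon/2.
\]
For $\bx\ne\bx_0$, take $\bu\ne\bm0$ orthogonal to $\bx$ with $\inner{\bx_0-\bx,\bu}\ge0$, and put $\bu_k=\bu+(\bx_0-\bx)/k$. The halfspace $\{\bz:\inner{\bz-\bx,\bu_k}\le0\}$ does not contain $\bx_0$, and its $P$-mass tends to $1/2$ as $k\to\infty$. Thus $\D(\bx;P_\varepsilon)\le(1-\varepsilon)/2$.

Since $\varepsilon/2>2C_0\delta_n$, \eqref{eq:unif} forces $\med=\bx_0$. By ($\mathsf A_2$), $t\ge\sigma\varepsilon/L$. Hence $\norm{\med}_q=t\,d^{1/q-1/\beta}\ge c\,\mathcal R_q$.
\end{proof}

An $\alpha$-symmetric distribution is invariant under changes of sign of its coordinates, so it is a semi-product distribution in the sense of \citet{NST}. For small $\varepsilon$ and $n\gtrsim\varepsilon^{-2}d\log d$, their estimator has Euclidean error of order at most $\sigma(\sqrt{d\log(d)/n}+\varepsilon\sqrt{\log(1/\varepsilon)})$. The factor $d^{1/\alpha-1/2}$ in $\mathcal R_2$ is therefore due to the halfspace median itself, both in the contamination term and in the sampling term.

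\end{document}
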